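\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amsthm,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\mx}{\mathcal{X}}

\begin{document}
\title{Gradient descent from a zero first layer:\\ convex quadratics and ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee proved that a deep network with a zero first layer, positive hidden weights and large positive output weights can be trained to zero loss if its $n$ inputs are linearly independent in $\rr^d$. We ask what this initialization does when $n$ is larger than $d$. The answer is that it performs \emph{convex quadratic regression}: as the output scale grows, the loss of gradient flow at any fixed positive time tends to the least squares error of the best convex quadratic polynomial. This holds for almost all inputs, at any depth, for activations such as the smooth leaky ReLU, with about $\sqrt{2n}$ units in the first layer and a vanishing random perturbation of the starting point. Training reaches an exact interpolant near the initialization for almost all labels if and only if the inputs \emph{lie on an ellipsoid}. For Gaussian inputs the threshold is $n\sim d^2/4$, and a fixed width suffices when $n/d$ is bounded. The proofs rest on a convergence criterion for scaled least squares problems whose tangent kernel is singular at the starting point.
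\end{abstract}

\section{A second-order criterion for gradient descent}
\subsection{Background}
Let $\varphi:\rr^p\to[0,\infty)$ be $C^2$. Suppose that for some $\alpha,r>0$,
\begin{equation}\label{ch}
|\nabla\varphi|^2\ge\alpha\varphi\ \text{ on the closed ball }B(x_0,r),\qquad 4\varphi(x_0)<r^2\alpha .
\end{equation}
Chatterjee~\cite[Theorems 1.1 and 1.2]{chatterjee} showed that the gradient flow from $x_0$ then stays in the ball and converges to a zero of $\varphi$, with value at most $e^{-\alpha t}\varphi(x_0)$ at time $t$. Gradient descent also converges to a zero if its step size is small. How small depends only on $p$, $r$, bounds for the first two derivatives on $B(x_0,2r)$, and a positive lower bound for $1-4\varphi(x_0)/(r^2\alpha)$.

In a least squares problem, \eqref{ch} is usually verified by showing that the Jacobian of the model is onto, and then multiplying the model by a large constant $A$. This is the lazy training of Chizat, Oyallon and Bach~\cite{cob}, who also treat Jacobians of locally constant rank. Without such assumptions, the linearized model is accurate in general only up to times of order $1/A$; see~\cite{boix}.

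We study what happens after that time, when the rank may drop at the starting point. The flow then follows a quadratic model, and may pass near several saddle points. The almost sure avoidance of strict saddles~\cite{lee} does not settle the matter, because a trajectory that lingers near a saddle can drift out of the region where the quadratic model is valid. We need bounds on the escape time and the path length that are uniform in $A$.

\subsection{Main results}
Let $g,\tilde g:\rr^p\to\rr^n$ be $C^3$ maps that vanish at the origin, and let $y\in\rr^n$. For $A\ge1$, put
\[
F_A:=Ag+\tilde g,\qquad S_A(w):=\frac1n|F_A(w)-y|^2 .
\]
Let $J:=Dg(0)$, let $N$ be the kernel of $J$, and let $Z$ be the orthogonal complement of its range. Write $\Pi$ for the orthogonal projection onto $Z$. Define a quadratic map $\Phi:N\to Z$ and a \emph{reduced loss} $S_*:N\to[0,\infty)$ by
\[
\Phi(v):=\frac12\Pi D^2g(0)[v,v],\qquad S_*(v):=\frac1n|\Phi(v)-\Pi y|^2 .
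\]
Our criterion consists of two conditions, the second of which involves a number $E\ge0$.
\begin{itemize}
\item[(C1)] At each zero $v$ of $\Phi$, the derivative $D\Phi(v):N\to Z$ is either zero or onto.
\item[(C2)] At each critical point $v$ of $S_*$ with $S_*(v)>E$, the Hessian of $S_*$ has a negative eigenvalue.
\end{itemize}
Let $w(t)$ solve $w'(t)=-\nabla S_A(w(t))$ with $w(0)=\ep\xi$, where $\xi$ is a standard Gaussian vector. We assume that $\ep=\ep(A)>0$ satisfies
\begin{equation}\label{noise}
A\ep\to0\quad\text{and}\quad\log(1/\ep)=o(\sqrt A)\qquad\text{as }A\to\infty .
\end{equation}
For instance, $\ep$ may be $A^{-100}$ or $\exp(-A^{1/3})$. Let $t_A:=A^{-1}\log(1/\ep)$, which tends to zero. The first theorem, proved in \S\ref{pf1}, says that the loss pauses at the value predicted by linearization, and then falls to the level $E$.

\begin{thm}\label{thm1}
Assume \textup{(C1)} and \textup{(C2)}. There is a constant $R$, and for each $\gamma>0$ a constant $K$, such that with probability tending to $1$ as $A\to\infty$,
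\[
S_A(w(Kt_A))\le E+\gamma\qquad\text{and}\qquad\sup_{t\le Kt_A}|w(t)|\le RA^{-1/2}.
\]
If $t=t(A)$ satisfies $A^2t\to\infty$ and $At=o(\log A)$, then $S_A(w(t))\to|\Pi y|^2/n$ in probability.
\end{thm}

The second theorem, proved in \S\ref{pf2}, gives exact convergence at finite $A$. Recall that $\Pi y$ is a regular value of $\Phi$ if $D\Phi(v)$ is onto whenever $\Phi(v)=\Pi y$. By Sard's theorem, this is the case for almost every $y$.

\begin{thm}\label{thm2}
Assume \textup{(C1)}, and \textup{(C2)} with $E=0$. Suppose that $\Pi y$ is a regular value of $\Phi$. There are $c,K,R>0$ such that the following hold with probability tending to $1$ as $A\to\infty$.
\begin{itemize}
\item The flow converges to a point $w^*$ with $S_A(w^*)=0$ and $|w^*|\le RA^{-1/2}$, and
\[
S_A(w(t))\le e^{-cA(t-Kt_A)}\qquad\text{for all }t\ge Kt_A .
\]
\item Gradient descent from $w(0)$ converges to a zero of $S_A$ for every sufficiently small constant step size.
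\end{itemize}
\end{thm}

\begin{rmk}[Sources of the method]
The path length is controlled by a perturbed form of the argument of {\L}ojasiewicz~\cite{loj}. The fast variables are removed with an invariant cone, as in geometric singular perturbation theory~\cite{fenichel}. A second cone, of the kind used to prove stable manifold theorems, bounds the volume of the starting points that linger near a saddle. The last phase of training is handled by \eqref{ch}.
\end{rmk}

\subsection{How the criterion applies to neural networks}
When the first layer of a network is zero, every derivative of its output with respect to a parameter is an affine function of the input $x$. So the range of $J$ consists of affine functions, and $\Pi$ removes them. The only second-order term that survives has the form $x^TW_1^THW_1x$. Positive weights make $H$ positive definite, and hence this term is convex in $x$. The reduced loss is then a factorized semidefinite program, for which (C1) and (C2) can be checked by linear algebra and dimension counting.

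\section{Application to deep neural networks}
\subsection{The positive initialization}
Fix a depth $L\ge2$ and layer sizes $d_0=d,d_1,\ldots,d_L$, with $d_L=1$. The parameter $w=(W_1,b_1,\ldots,W_L,b_L)$ consists of matrices $W_\ell\in\rr^{d_\ell\times d_{\ell-1}}$ and vectors $b_\ell\in\rr^{d_\ell}$. Let $f_0(x,w):=x$, and
\[
f_\ell:=\sigma_\ell(W_\ell f_{\ell-1}+b_\ell)\quad(1\le\ell<L),\qquad f:=W_Lf_{L-1}+b_L .
\]
The activations act entrywise. We assume that they are $C^3$, and that
\begin{equation}\label{act}
\sigma_\ell(0)=0,\quad\sigma_\ell'(0)>0,\quad\sigma_\ell''(0)\ge0\quad(1\le\ell<L),\qquad\sigma_1''(0)>0 .
\end{equation}
Examples are the centered softplus, GELU, SiLU, and the smooth leaky ReLU used in the experiments of~\cite{chatterjee}. For inputs $X=(x_1,\ldots,x_n)$ and labels $y\in\rr^n$, the loss is $S(w):=n^{-1}\sum_i(f(x_i,w)-y_i)^2$.

Fix matrices $W_2,\ldots,W_{L-1}$ and a row vector $\overline W$, all with strictly positive entries. The \emph{positive initialization} $w_A$ of~\cite{chatterjee} has these hidden weights, $W_1=0$, $W_L=A\overline W$, and zero biases. We train all the parameters, starting from $w_A+\ep\xi$ with $\ep$ as in \eqref{noise}.

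\subsection{More data points than dimensions}
For linearly independent inputs and large $A$, it is proved in~\cite{chatterjee} that training from $w_A$ reaches zero loss. We assume from now on that $n\ge d+2$. The tangent kernel at $w_A$ has rank at most $d+1$, so it is now singular for every width, depth and scale. Which data can this initialization still fit?

A \emph{convex quadratic} is a function $\phi(x)=x^TPx+\beta\cdot x+c$ with $P$ positive semidefinite. Define
\[
\me_1:=\inf_{\phi\text{ affine}}\frac1n\sum_{i=1}^n(\phi(x_i)-y_i)^2,\qquad
\me_2:=\inf_{\phi\text{ convex quadratic}}\frac1n\sum_{i=1}^n(\phi(x_i)-y_i)^2 .
\]
For networks, $Z$ will turn out to be the space of affine dependencies among the inputs. So we write
\[
Z:=\Bigl\{z\in\rr^n:\sum_iz_i=0,\ \sum_iz_ix_i=0\Bigr\},\qquad M(z):=\sum_iz_ix_ix_i^T .
\]
Let $\iota(X)$ be the least number of negative eigenvalues of $M(z)$ over nonzero $z\in Z$. Our only requirement on the architecture is that
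\begin{equation}\label{width}
d_1\ge d+1,\qquad\text{or}\qquad\binom{d_1}2\ge n-d-1,\qquad\text{or}\qquad(d_1-1)\,\iota(X)\ge n-d .
\end{equation}
Thus $d_1\ge\min\{d,\sqrt{2n}\}+1$ is always enough. The later layers may have one unit each.

\subsection{Our results for the positive initialization}
We know of no earlier analysis of this initialization with $n\ge d+2$. Networks with random first layers can fit $n\gg d$ points, because their tangent kernels are nonsingular; see Montanari and Zhong~\cite{mz} and Bombari, Amani and Mondelli~\cite{bam}. That mechanism is absent here.

The closest work concerns quadratic models. Soltanolkotabi, Javanmard and Lee~\cite{sjl} and Du and Lee~\cite{dl} describe the landscapes of two-layer networks with exactly quadratic activation. High-dimensional asymptotics for such networks, including interpolation thresholds, appear in~\cite{erba,mbb}. Bai and Lee~\cite{bl} couple wide two-layer networks to their quadratic Taylor term, using a randomized objective that suppresses the linear term. Quadratic forms are proposed as a minimal model of sudden learning in~\cite{ziyin}. Our results concern ordinary gradient flow on the ordinary loss, for general activations satisfying \eqref{act} and any depth. To verify (C2) we adapt the rank argument of Burer and Monteiro~\cite{bm}, the dimension count of~\cite{bvb,dl}, and an index count familiar from control theory~\cite[Chapter 20]{as}.

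Call $X$ \emph{generic} if it has the three properties listed in Lemma~\ref{gen}. They do not involve the labels or the network, and they hold for Lebesgue-almost every $X$. The next theorem and its corollary are proved in \S\ref{pf3}.

\begin{thm}\label{thm3}
Let $X$ be generic and $y\in\rr^n$. Assume \eqref{act} and \eqref{width}, and let $A\to\infty$. In \textup{(a)} and \textup{(b)}, the time $t$ may depend on $A$.
\begin{itemize}
\item[\textup{(a)}] If $A^2t\to\infty$ and $At=o(\log A)$, then $S(w(t))\to\me_1$ in probability.
\item[\textup{(b)}] If $t/t_A\to\infty$ and $t$ is bounded, then $S(w(t))\to\me_2$ in probability. In particular, this holds for every fixed $t>0$.
\item[\textup{(c)}] Suppose that $\me_2=0$ and that $y$ lies outside a certain null set. With probability tending to $1$, the flow converges to a point of zero loss within $O(A^{-1/2})$ of $w_A$, at the rate in Theorem~\ref{thm2}, and gradient descent with any sufficiently small step size also converges to a point of zero loss.
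\item[\textup{(d)}] If $\me_2>0$, there are $r,C>0$ such that $S\ge\me_2-CA^{-1/2}$ on $B(w_A,r)$ for all $A\ge1$.
\end{itemize}
\end{thm}

An \emph{ellipsoid} is a set $\{x:(x-a)^TP(x-a)=1\}$ with $P$ positive definite. The following corollary identifies the condition that takes the place of linear independence.

\begin{cor}\label{cor}
Let $X$ be generic, and assume \eqref{act} and \eqref{width}. If the inputs lie on an ellipsoid, then $\me_2=0$ for all $y$, and the conclusion of \textup{(c)} holds for almost all $y$. If they do not, then $\me_2>0$ for an open half-space of labels. For each such $y$ and all large $A$, a ball of fixed radius about $w_A$ contains no interpolant.
\end{cor}

Whether Gaussian points lie on a centered ellipsoid is the ellipsoid fitting problem. Its conjectured threshold $d^2/4$ was recently established in~\cite{mw,cptx,ks}. Our last theorem, proved in \S\ref{pf4}, uses that work. The first assertion of part (a) is immediate from it, while the second needs a further argument to deal with the linear term.

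\begin{thm}\label{thm4}
In \textup{(a)} and \textup{(b)}, the inputs are independent standard Gaussian vectors, $d\to\infty$, and $c>0$ depends only on $\alpha$.
\begin{itemize}
\item[\textup{(a)}] Let $n/d^2\to\alpha\in(0,\infty)$. If $\alpha<1/4$, then with probability tending to $1$, $\me_2=0$ for all $y$. If $\alpha>1/4$ and $y$ is an independent standard Gaussian vector, then $\me_2\ge c$ with probability tending to $1$.
\item[\textup{(b)}] Let $n\le\alpha d$. With probability tending to $1$, $\iota(X)\ge cd$ and $\me_2=0$ for all $y$. On this event, \eqref{width} holds for any fixed width $d_1\ge1+\alpha/c$.
\item[\textup{(c)}] If the inputs are independent and uniform on the unit sphere and $n\le d(d+3)/2$, then almost surely $X$ is generic and $\me_2=0$ for all $y$.
\end{itemize}
\end{thm}

So the positive initialization fits about $d^2/4$ Gaussian inputs, and normalizing the inputs doubles this number.

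\begin{rmk}[Why the starting point is perturbed]
Theorem~\ref{thm3}(b) is false for $\ep=0$, because $w_A$ is a critical point whenever $y\in Z$. Also, if the weights within each layer are equal, then the rows of $W_1$ stay equal forever. The perturbation is applied once, and by \eqref{noise} its effect on the initial predictions tends to zero.
\end{rmk}

\begin{rmk}[What is not claimed]
The data are fixed as $A\to\infty$, and we do not estimate how large $A$ must be. Thus the limit in $d$ in Theorem~\ref{thm4} is taken after the limit in $A$. When $\me_2>0$, the flow might leave the ball in Theorem~\ref{thm3}(d), after a time that diverges with $A$, and interpolate elsewhere. Odd activations such as $\tanh$ do not satisfy \eqref{act}, and for them $\Phi$ vanishes.
\end{rmk}

\begin{thebibliography}{99}\small
\bibitem{as} A. Agrachev and Y. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
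\bibitem{acs} O. Al-Ghattas, J. Chen and D. Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916.
\bibitem{bl} Y. Bai and J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. \emph{ICLR}, 2020.
\bibitem{boix} E. Boix-Adser\`a and E. Littwin. Tight conditions for when the NTK approximation is valid. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{bam} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{bvb} N. Boumal, V. Voroninski and A. S. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NeurIPS}, 2016.
\bibitem{bm} S. Burer and R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103, 2005.
\bibitem{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.
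\bibitem{cob} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{cptx} S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
\bibitem{dl} S. S. Du and J. D. Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.
\bibitem{ek} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem{erba} V. Erba, E. Troiani, L. Zdeborov\'a and F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. Preprint, 2025.
\bibitem{fenichel} N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations} 31, 1979.
\bibitem{gp} V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
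\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{ks} F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{loj} S. {\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
\bibitem{mbb} S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
\bibitem{mw} T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
\bibitem{mz} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.} 50, 2022.
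\bibitem{sjl} M. Soltanolkotabi, A. Javanmard and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{ziyin} L. Ziyin, Y. Xu, T. Poggio and I. Chuang. Neural quadratic forms: a unified minimal model for sudden learning and scaling laws. arXiv:2608.13335.
\end{thebibliography}

\appendix
\refstepcounter{section}
\section*{Appendix}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}
The loss decreases at the rate $|w'|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
|w(t)-w(s)|^2\le(t-s)\bigl(S_A(w(s))-S_A(w(t))\bigr)\qquad(s\le t),
\end{equation}
and so the flow exists for all time.

Put $\delta:=A^{-1/2}$ and $u(\tau):=\delta^{-1}w(n\tau/(2A))$. A dot will denote $d/d\tau$. Let
\[
Q_\delta(u):=F_A(\delta u)-\delta^{-1}Ju-y,\qquad Q_0(u):=\tfrac12D^2g(0)[u,u]-y .
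\]
By Taylor's theorem, the $C^2$ norm of $Q_\delta-Q_0$ is $O(\delta)$ on every fixed ball. Split the residual $F_A(\delta u)-y$ as $\rho+z$, where
\begin{equation}\label{split}
\rho:=\delta^{-1}Ju+(I-\Pi)Q_\delta(u),\qquad z:=\Pi Q_\delta(u).
\end{equation}
Then $u$ is the gradient flow of $\varphi(u):=\frac12|\rho+z|^2$. Writing $B:=DQ_\delta(u)$, we have
\begin{equation}\label{grad}
\nabla\varphi(u)=\delta^{-1}J^T\rho+B^T(\rho+z).
\end{equation}
Let $\Pi_N$ be the orthogonal projection onto $N$, and put $v:=\Pi_Nu$. From \eqref{split} and \eqref{grad},
\begin{equation}\label{sys}
\dot v=-\Pi_NB^T(\rho+z),\qquad\dot\rho=-\delta^{-2}JJ^T\rho-\delta^{-1}\Psi(u,\rho),
\end{equation}
where
\[
\Psi(u,\rho):=JB^T(\rho+z)+(I-\Pi)BJ^T\rho+\delta(I-\Pi)BB^T(\rho+z).
\]
On bounded sets of pairs $(u,\rho)$, the map $\Psi$ is bounded and Lipschitz, uniformly in $\delta\le1$. The vector $\rho$ lies in the range of $J$, and on this range $JJ^T\succeq\lambda I$ for some $\lambda>0$.

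Call a trajectory \emph{admissible} if $|u(0)|\le\delta$. For small $\delta$, such a trajectory satisfies $|\rho+z|\le b:=\|J\|+|y|+1$ at time zero, and hence at all times. Finally, let $h:=\frac n2S_*$. Our first lemma uses (C1) to obtain a {\L}ojasiewicz inequality on a set that need not be bounded.

\begin{lmm}\label{lojl}
There are $c>0$, $\theta\in[\frac12,1)$ and a finite set $\mathcal C\subset\rr$ such that
\[
|\nabla h(v)|\ge c\dist(h(v),\mathcal C)^\theta\qquad\text{whenever }v\in N\text{ and }h(v)\le b^2 .
\]
\end{lmm}
\begin{proof}
The set $N_0:=\{v:D\Phi(v)=0\}$ is a subspace, and $\Phi$ is invariant under translation by it. So we may assume that $v\perp N_0$. By (C1) and compactness, there is $c_0>0$ such that every unit vector $e\perp N_0$ with $|\Phi(e)|\le c_0$ satisfies $|D\Phi(e)^T\zeta|\ge c_0|\zeta|$ for all $\zeta\in Z$. If $h(v)\le b^2$ and $|v|$ exceeds a large constant, this applies to $e=v/|v|$, and gives
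\[
|\nabla h(v)|\ge c_0|v|\sqrt{2h(v)}\ge\sqrt{h(v)} .
\]
The remaining points form a compact set. Since $h$ is a polynomial, each such point $a$ has a neighborhood on which $|\nabla h|\ge c_a|h-h(a)|^{\theta_a}$, with $c_a>0$ and $\frac12\le\theta_a<1$; see~\cite{loj}. Take a finite subcover, and let $\mathcal C$ consist of $0$ and the corresponding values $h(a)$. The distances involved are at most $b^2$, so all the exponents can be raised to the largest one at the cost of a constant.
\end{proof}

In the next two lemmas, $T=T(\delta)$ is any function with $\delta T\to0$. The statements hold for all sufficiently small $\delta$. The constants $R$ and $C$ do not depend on $\delta$ or on the choice of $T$, and $C$ may change from line to line.

\begin{lmm}\label{conf}
There is $R$ such that every admissible trajectory satisfies $\int_0^T|\dot v|\le R$ and, on $[0,T]$, the bound $|u|\le R$ and the estimates
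\begin{align}
|u-v|+|z-(\Phi(v)-\Pi y)|&\le C\delta,\label{e1}\\
|\rho(\tau)|&\le be^{-\lambda\tau/\delta^2}+C\delta,\label{e2}\\
|\dot v+\nabla h(v)|&\le C(\delta+|\rho|).\label{e3}
\end{align}
\end{lmm}
\begin{proof}
With the constants of Lemma~\ref{lojl}, put
\[
I_0:=\int_0^{b^2}c^{-1}\dist(s,\mathcal C)^{-\theta}\,ds<\infty,\qquad R:=2I_0+1 .
\]
Let $[0,T']$ be the largest initial part of $[0,T]$ on which $|u|\le R$, and work on this interval. By \eqref{split}, $|Ju|\le C\delta$. Hence $|u-v|\le C\delta$, and \eqref{e1} follows because $\Pi Q_0(v)=\Phi(v)-\Pi y$. In particular, $h(v)\le b^2$. By \eqref{sys}, we have $\frac d{d\tau}|\rho|\le-\lambda\delta^{-2}|\rho|+C\delta^{-1}$ wherever $\rho\ne0$, which gives \eqref{e2}. Since $\nabla h(v)=\Pi_NDQ_0(v)^T\Pi Q_0(v)$, the estimate \eqref{e3} follows from \eqref{sys} and \eqref{e1}.

Write $e:=\dot v+\nabla h(v)$. By \eqref{e2} and \eqref{e3},
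\[
\int_0^{T'}\bigl(|e|+\delta^{-1}|e|^2\bigr)\,d\tau\le C\delta(1+T).
\]
Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{c^{-1}\dist(s,\mathcal C)^{-\theta},\delta^{-1}\}$, so that $0\le\psi\le I_0$ on $[0,b^2]$. If $|\nabla h|\ge\delta$, then $\psi'(h)|\nabla h|\ge1$ by Lemma~\ref{lojl}. Also, $|\nabla h|^2\le-2\frac d{d\tau}h(v)+|e|^2$. Therefore
\[
|\nabla h|\le\delta+\psi'(h)|\nabla h|^2\le\delta-2\frac d{d\tau}\psi(h(v))+\delta^{-1}|e|^2 .
\]
Integration gives $\int_0^{T'}|\dot v|\le2I_0+C\delta(1+T)=2I_0+o(1)$. Thus $|u(T')|\le2I_0+o(1)<R$, and so $T'=T$.
\end{proof}

The flow contracts the variable $\rho$ at a rate of order $\delta^{-2}$, which is too fast for a direct volume estimate. We avoid this by comparing only trajectories with the same $\rho(0)$. The symbol $\Delta$ denotes the difference between the values of a quantity at two points $u,u'\in B(0,R)$. By \eqref{split}, $|\Delta u-\Delta v|\le C\delta(|\Delta\rho|+|\Delta u|)$. So for small $\delta$,
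\begin{equation}\label{chart}
|\Delta u-\Delta v|\le C\delta(|\Delta\rho|+|\Delta v|).
\end{equation}

\begin{lmm}\label{pair}
Two admissible trajectories with the same $\rho(0)$ satisfy, on $[0,T]$,
\begin{equation}\label{diff}
|\Delta\dot v+\nabla h(v)-\nabla h(v')|\le C(\delta+|\rho|)|\Delta v| .
\end{equation}
Consequently, $|\Delta v(0)|\le e^{C\tau}|\Delta v(\tau)|$.
\end{lmm}
\begin{proof}
Suppose that the trajectories are distinct. Then $\Delta u$ never vanishes, and by \eqref{chart}, $\Delta v$ and $\Delta\rho$ never vanish together. By \eqref{sys} and \eqref{chart}, there is $C_1$ such that
\[
|\Delta\dot v|\le C_1(|\Delta v|+|\Delta\rho|),\qquad
\frac d{d\tau}|\Delta\rho|\le-\frac{\lambda}{\delta^2}|\Delta\rho|+\frac{C_1}\delta(|\Delta v|+|\Delta\rho|),
\]
the latter wherever $\Delta\rho\ne0$. Put $\kappa:=4C_1/\lambda$, and assume that $\kappa\delta\le1$. The function $|\Delta\rho|-\kappa\delta|\Delta v|$ is negative at time zero. At a first zero, its derivative would be at most $2C_1(\kappa\delta-\delta^{-1})|\Delta v|<0$, which is impossible. So $|\Delta\rho|\le\kappa\delta|\Delta v|$ on $[0,T]$, and hence $|\Delta u-\Delta v|\le C\delta|\Delta v|$.

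It follows that $|\Delta(B^T\rho)|\le C(\delta+|\rho|)|\Delta v|$. Next, let $h_\delta:=\frac12|\Pi Q_\delta|^2$ for $\delta\ge0$. Then $B^Tz=\nabla h_\delta(u)$ and $\Pi_N\nabla h_0(v)=\nabla h(v)$. In the identity
\[
\Delta(B^Tz)=\Bigl(\int_0^1\nabla^2h_\delta(u'+s\Delta u)\,ds\Bigr)\Delta u,
\]
replace $h_\delta,u,u'$ by $h_0,v,v'$. This changes the matrix by $O(\delta)$ and the vector by $O(\delta)|\Delta v|$, which proves \eqref{diff}. The last claim follows because \eqref{diff} gives $|\Delta\dot v|\le C|\Delta v|$.
\end{proof}

\begin{lmm}\label{vol}
For each $\gamma>0$ there are $K_0$ and $C$ with the following property. Let $T_0\to\infty$ and $\delta T_0\to0$. For small $\delta$, the set of admissible starting points for which
\begin{equation}\label{bad}
S_*(v(\tau))\ge E+\gamma\qquad\text{for all }\tau\in[T_0,K_0T_0]
\end{equation}
has volume at most $Ce^{-T_0}$.
\end{lmm}
\begin{proof}
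Let $\mathcal D:=\{v\in N:|v|\le R,\ S_*(v)\ge E+\gamma\}$, which we may assume is nonempty. For each $a\in\mathcal D$, choose $\mu_a>0$ and an open ball $U_a\subset N$ about $a$, of diameter at most $1$, as follows. If $a$ is not critical, require that $|\nabla h|\ge\mu_a$ on $U_a$. If $a$ is critical, then $H_a:=\nabla^2h(a)$ has negative eigenvalues by (C2). Require that they are all at most $-\mu_a$, and that $\|\nabla^2h-H_a\|\le\mu_a/8$ on $U_a$. Pass to a finite subcover, and let $\mu$ be the least $\mu_a$ in it. Choose an integer $k$ such that every subset of $\mathcal D$ of diameter at most $R/k$ lies in one of these balls.

For a constant $\Lambda\ge2$ to be chosen, put $T_j:=\Lambda^jT_0$ and $K_0:=\Lambda^k$. Apply the last two lemmas with $T=T_k$, and note that $|\rho|\le C\delta$ on $[T_0,T_k]$. Suppose that \eqref{bad} holds. On one of the $k$ intervals $[T_j,T_{j+1}]$, the path $v$ has length at most $R/k$, and so it stays in a single ball $U_a$. The center $a$ is critical, since otherwise \eqref{e3} would give $|\dot v|\ge\mu/2$ on an interval whose length tends to infinity.

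Fix $j$, a critical center $a$, and a value of $\rho(0)$. Consider all admissible trajectories with this $\rho(0)$ for which $v$ stays in the closure of $U_a$ during $[T_j,T_{j+1}]$. For any two of them, \eqref{diff} gives $|\Delta\dot v+H_a\Delta v|\le\frac14\mu_a|\Delta v|$ on this interval. Write $\Delta v=\Delta_-+\Delta_+$, where $\Delta_-$ is the projection onto the span of the negative eigenspaces of $H_a$. The function $\omega:=|\Delta_-|^2-|\Delta_+|^2$ satisfies
\[
\dot\omega\ge2\mu_a|\Delta_-|^2-\tfrac12\mu_a|\Delta v|^2\ge\tfrac12\mu_a\omega .
\]
As $\omega(T_{j+1})\le1$, we get $\omega(T_j)\le e^{-\mu(\Lambda-1)T_j/2}$.

Fix an eigenvector of $H_a$ with a negative eigenvalue. By the last bound, the set of positions $v(T_j)$ meets each line parallel to it in a set of diameter at most $e^{-\mu(\Lambda-1)T_j/4}$. These positions form a compact set of diameter at most $1$, so by Fubini's theorem their volume in $N$ obeys the same bound. By Lemma~\ref{pair}, the map $v(T_j)\mapsto v(0)$ is $e^{CT_j}$-Lipschitz. So the corresponding points $v(0)$ have volume at most
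\[
\exp\bigl(CpT_j-\mu(\Lambda-1)T_j/4\bigr),
\]
which is at most $e^{-T_0}$ for a large enough constant $\Lambda$.

Now sum over $j$ and $a$, and integrate over $|\rho(0)|\le b$. The pairs $(v(0),\rho(0))$ for which \eqref{bad} holds have volume at most $Ce^{-T_0}$ in the $p$-dimensional space $N\times\operatorname{range}(J)$. By \eqref{chart}, $u(0)$ is a $2$-Lipschitz function of this pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The point $u(0)=\ep\xi/\delta$ is admissible when $|\xi|\le1/(A\ep)$, and this has probability tending to $1$. Its density is at most $\ep^{-p}$. By \eqref{noise}, Lemma~\ref{vol} applies with $T_0:=(p+1)\log(1/\ep)$, and the set in that lemma has probability at most $C\ep$. Use it with $\gamma/2$ in place of $\gamma$. With probability tending to $1$, there is $\tau_1\in[T_0,K_0T_0]$ such that
\begin{equation}\label{hit}
S_*(v(\tau_1))<E+\gamma/2\qquad\text{and}\qquad S_A(\delta u(\tau_1))<E+\gamma .
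\end{equation}
Here the second inequality follows from the first by \eqref{e1} and \eqref{e2}. The loss is nonincreasing, so \eqref{hit} and Lemma~\ref{conf} prove the first assertion, with $K=n(p+1)K_0/2$.

Since $\nabla h(0)=0$, \eqref{e2}, \eqref{e3} and Gr\"onwall's inequality give $|v(\tau)|\le C\delta(1+\tau)e^{C\tau}$. This tends to zero if $\tau=o(\log A)$, and then $z\to-\Pi y$ by \eqref{e1}. If also $\tau/\delta^2\to\infty$, then $\rho\to0$ by \eqref{e2}. This proves the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
We keep the notation of \S\ref{pf1}. By regularity and compactness, there are $\gamma_0,c>0$ such that $|D\Phi(v)^T\zeta|\ge2c|\zeta|$ for all $\zeta\in Z$, whenever $|v|\le R$ and $S_*(v)\le\gamma_0$. Note that $D\Phi(v)^T\zeta=\Pi_NDQ_0(v)^T\zeta$. So there is $r>0$ such that, for small $\delta$, we have $|\Pi_NB^T\zeta|\ge c|\zeta|$ at every $u$ within $2r$ of such a $v$. At these points, \eqref{grad} gives
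\[
|\nabla\varphi|\ge c|z|-C|\rho|\qquad\text{and}\qquad|\nabla\varphi|\ge(\sqrt\lambda/\delta-C)|\rho|-C|z| .
\]
Add $c/(2C)$ times the second inequality to the first. For small $\delta$, the resulting right side is at least $\frac c2|z|+|\rho|$. Hence $|\nabla\varphi|^2\ge\alpha\varphi$ at these points, with $\alpha>0$ independent of $\delta$.

Choose $0<\gamma\le\min\{\gamma_0,1\}$ with $4n\gamma\le r^2\alpha$, and suppose that \eqref{hit} holds. Then $4\varphi(u(\tau_1))<r^2\alpha/2$, and $|u(\tau_1)-v(\tau_1)|\le C\delta$. So \eqref{ch} holds, with a uniform margin, for all $x_0$ in a neighborhood $\mathcal U$ of $u(\tau_1)$. Taking $x_0=u(\tau_1)$ and undoing the scaling proves the statement about the flow, with $R+r$ in place of $R$.

Gradient descent is the Euler scheme for the flow, and converges to it on bounded time intervals as the step size tends to zero. So for all small step sizes, some rescaled iterate lies in $\mathcal U$. From there on, the discrete form of the criterion \eqref{ch} applies. \qed

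\subsection{Proofs of Theorem \ref{thm3} and Corollary \ref{cor}}\label{pf3}
In this subsection, $Z$ is the space of affine dependencies and $\Pi$ is the orthogonal projection onto it. For a symmetric matrix $P$, let $\mx(P):=(x_i^TPx_i)_{i\le n}$, so that $z\cdot\mx(P)=\tr(PM(z))$.

\begin{lmm}\label{gen}
Almost every $X$ has the following properties.
\begin{itemize}
\item[\textup{(G1)}] Any $d+1$ of the inputs are affinely independent.
\item[\textup{(G2)}] If $P\succeq0$, $P\ne0$ and $\Pi\mx(P)=0$, then $PM(z)\ne0$ for all nonzero $z\in Z$.
\item[\textup{(G3)}] If $z\in Z$ is nonzero and $\nu=\dim\ker M(z)$, then $\binom{\nu+1}2<n-d-1$.
\end{itemize}
\end{lmm}
\begin{proof}
Property (G1) holds on an open set of full measure, to which we restrict $X$. A nonzero $z\in Z$ then has at least $d+2$ nonzero entries, so the points $x_i$ with $z_i\ne0$ lie in no hyperplane. We use the parametric transversality theorem~\cite[Chapter 2]{gp}: if a smooth map $\Theta(X,s)$ is transversal to a submanifold, then so is $\Theta(X,\cdot)$ for almost every $X$.

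For (G2), let $V$ range over nonzero $d\times d$ matrices, put $\phi(x):=|Vx|^2+\beta\cdot x+c$, and define $\Theta(X,V,\beta,c):=(\phi(x_i))_{i\le n}$. Suppose that $z$ is orthogonal to the range of $D\Theta$. Varying $\beta$ and $c$ shows that $z\in Z$, and varying $x_i$ shows that $z_i\nabla\phi(x_i)=0$. The zeros of $\nabla\phi$ lie in a hyperplane, so $z=0$. Thus $\Theta$ is a submersion, and $0$ is a regular value of $\Theta(X,\cdot)$ for almost every $X$. Now suppose that $P$ and $z$ violate (G2). Take $V=P^{1/2}$, and use $\Pi\mx(P)=0$ to choose $\beta,c$ with $\Theta=0$. Since $z\in Z$ and $VM(z)=0$, the vector $z$ is orthogonal to all derivatives in $(V,\beta,c)$. So $0$ is not a regular value for this $X$.

For (G3), let $z$ range over the $(n-2)$-dimensional sphere $\{\sum z_i=0,\ |z|=1\}$, and put $\Theta(X,z):=(\sum z_ix_i,M(z))$. Fix $\nu\le d$. The pairs $(0,M)$ with $M$ symmetric and $\dim\ker M=\nu$ form a submanifold of codimension $d+\binom{\nu+1}2$. At a point mapped into it, we have $z\in Z$. If a pair $(\beta,P)$ with $P$ symmetric is orthogonal there to all derivatives in $X$, then $z_i(\beta+2Px_i)=0$ for all $i$. This forces $\beta=0$ and $P=0$. So $\Theta(X,\cdot)$ is transversal to the submanifold for almost every $X$, and it misses the submanifold if $d+\binom{\nu+1}2>n-2$.
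\end{proof}

Let $\mathcal K\subseteq\rr^n$ be the convex cone of vectors $(\phi(x_i))_{i\le n}$ with $\phi$ a convex quadratic. If $\mathcal K\ne\rr^n$, then $\mathcal K$ lies in a half-space $\{a:z\cdot a\ge0\}$. Therefore
\begin{equation}\label{sep}
\mathcal K\ne\rr^n\quad\Longrightarrow\quad M(z)\succeq0\text{ for some nonzero }z\in Z .
\end{equation}

\begin{lmm}\label{dich}
For generic $X$, the following are equivalent: \textup{(i)} $\mathcal K=\rr^n$; \textup{(ii)} the inputs lie on an ellipsoid; \textup{(iii)} no $z\in Z$ has $M(z)\succ0$.
\end{lmm}
\begin{proof}
Assume (i), and choose a convex quadratic $\phi$ with $\phi(x_i)=-|x_i|^2$. The strictly convex quadratic $\phi(x)+|x|^2$ vanishes at all the inputs, which gives (ii). If (ii) holds, the matrix $P\succ0$ of the ellipsoid satisfies $\tr(PM(z))=0$ for all $z\in Z$, which gives (iii). If (iii) holds, the subspace $M(Z)$ misses the open cone of positive definite matrices. By separation, some nonzero $P\succeq0$ is orthogonal to it, so that $\Pi\mx(P)=0$. A vector $z$ as in \eqref{sep} would then satisfy $PM(z)=0$, contrary to (G2). This gives (i).
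\end{proof}

We now turn to the network. Write $f(x,w)=A\,G(W_1x;\vartheta)$, where
\[
\vartheta:=(b_1,W_2,b_2,\ldots,W_{L-1},b_{L-1},W_L/A,b_L/A).
\]
The function $G$ is $C^3$. Neither $G$ nor the value $\vartheta_0$ of $\vartheta$ at $w_A$ depends on $A$. Let $q$ and $H$ be the gradient and Hessian of $s\mapsto G(s;\vartheta_0)$ at $s=0$. All pre-activations vanish there, so the chain rule gives
\[
H=\sum_{\ell=1}^{L-1}\sigma_\ell''(0)\sum_{j=1}^{d_\ell}\pi_{\ell j}\,a_{\ell j}a_{\ell j}^T .
\]
Here $a_{\ell j}$ is the gradient in $s$ of the pre-activation of unit $j$ in layer $\ell$, and $\pi_{\ell j}$ is the derivative of $G$ with respect to the output of that unit. The numbers $\pi_{\ell j}$ and the entries of $q$ are sums of products of positive weights and slopes, so they are positive. The vectors $a_{1j}$ are the standard basis. Hence $q\ne0$ and, by \eqref{act}, $H\succ0$.

\begin{lmm}\label{ver}
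Under the assumptions of Theorem~\ref{thm3}, the map $F_A(w):=(f(x_i,w_A+w))_{i\le n}$ has the form $Ag+\tilde g$, and satisfies \textup{(C1)} and \textup{(C2)} with $E=\me_2$.
\end{lmm}
\begin{proof}
Take $g_i(w):=\overline Wf_{L-1}(x_i,w_A+w)$ and $\tilde g:=F_A-Ag$. Both maps are independent of $A$ and vanish at $0$. Write $w=(U,w')$, where $U$ is the first-layer weight matrix. Then $(Jw)_i=q^TUx_i+l(w')$ for a linear form $l$, which is nonzero because its $b_1$-component is $q$. By (G1), the orthogonal complement of the range of $J$ is the space $Z$, of dimension $n-d-1$, and $N=\{q^TU=0,\ l(w')=0\}$.

Let $m:=d_1-1$, which is positive by \eqref{width}. Let the columns of the $d_1\times m$ matrix $O$ be an orthonormal basis of $q^\perp$. On $N$ we can write $U=OV$ with $V\in\rr^{m\times d}$. Put $H_0:=O^THO\succ0$. The second-order terms of $g_i$ that involve $w'$ are affine in $x_i$, so $\Pi$ annihilates them. Thus $\Phi$ depends only on $V$, and for $z\in Z$,
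\begin{equation}\label{phi}
\Phi(V)=\tfrac12\Pi\mx(V^TH_0V),\qquad D\Phi(V)^Tz=H_0VM(z).
\end{equation}
If $V=0$, then $D\Phi(V)=0$. If $V\ne0$ and $\Phi(V)=0$, then (G2) with $P=V^TH_0V$ shows that $D\Phi(V)^T$ is injective. This proves (C1).

Let $V$ be a critical point of $h=\frac n2S_*$, and put $z:=\Phi(V)-\Pi y$ and $M:=M(z)$. By \eqref{phi}, $VM=0$. Hence $z\cdot\Phi(V)=0$, and $-z\cdot y=|z|^2$. If $M\succeq0$, then every $a\in\mathcal K$ satisfies $z\cdot(a-y)\ge|z|^2$, and so $|a-y|\ge|z|$. In that case $S_*(V)\le\me_2$.

Suppose instead that $M$ has an eigenvector $e$ with a negative eigenvalue. The second derivative of $h$ in a direction $Y\in\rr^{m\times d}$ is
\begin{equation}\label{hess}
|D\Phi(V)Y|^2+\tr(H_0YMY^T).
\end{equation}
Under the first condition in \eqref{width}, $\dim\ker M<d\le m$. Under the second, $\dim\ker M<m$ by (G3). In both cases $V$ has rank less than $m$, because $VM=0$. Choose $a\ne0$ with $V^TH_0a=0$, and take $Y=ae^T$. Then the first term of \eqref{hess} is zero and the second is negative.

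Under the third condition, consider the matrices $Y$ whose rows lie in the span of the negative eigenspaces of $M$. They form a space of dimension at least $m\,\iota(X)>\dim Z$. So one of them is a nonzero element of the kernel of $D\Phi(V)$, and it makes \eqref{hess} negative. This proves (C2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Since $|\Pi y|^2/n=\me_1$, part (a) follows from Lemma~\ref{ver} and Theorem~\ref{thm1}. Part (c) follows from Lemma~\ref{ver}, Theorem~\ref{thm2} and Sard's theorem.

For (d), Lemma~\ref{dich} provides $z_0\in Z$ with $M(z_0)\succ0$. On $B(w_A,r)$ we have $|\vartheta-\vartheta_0|\le r$. So for small $r$, the matrices $H(\vartheta):=\nabla_s^2G(0;\vartheta)$ are uniformly positive definite there. By Taylor's theorem,
\[
f(x_i,w)=\phi_w(x_i)+O(A\|W_1\|_F^3),
\]
where $\phi_w$ is a convex quadratic with quadratic part $\frac A2x^TW_1^TH(\vartheta)W_1x$. After decreasing $r$, we get
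\[
\sum_iz_{0,i}f(x_i,w)\ge A\bigl(2c\|W_1\|_F^2-C\|W_1\|_F^3\bigr)\ge cA\|W_1\|_F^2
\]
for some $c>0$. If $S(w)\le\me_2$, the left side is bounded, and so $\|W_1\|_F=O(A^{-1/2})$. Then $f(x_i,w)=\phi_w(x_i)+O(A^{-1/2})$, which gives $\sqrt{S(w)}\ge\sqrt{\me_2}-O(A^{-1/2})$. This proves (d).

The upper bound in (b) follows from Theorem~\ref{thm1}. For the lower bound we may assume that $\me_2>0$. Let $t\le t_0$, take $r$ from (d), and choose $\gamma<r^2/(8t_0)$. With probability tending to $1$, the flow stays in $B(w_A,r/2)$ until time $Kt_A$, and its loss at that time is at most $\me_2+\gamma$. If it reached the boundary of $B(w_A,r)$ by time $t_0$, then \eqref{energy} and (d) would give $r^2/4\le t_0(\gamma+CA^{-1/2})$. This is false for large $A$. So $w(t)\in B(w_A,r)$, and (d) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If the inputs lie on an ellipsoid, then $\mathcal K=\rr^n$ by Lemma~\ref{dich}. Otherwise that lemma gives $z_0\in Z$ with $M(z_0)\succ0$. Then $z_0\cdot a\ge0$ for all $a\in\mathcal K$, and so $\me_2>0$ whenever $z_0\cdot y<0$. Now apply parts (c) and (d) of Theorem~\ref{thm3}.
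\end{proof}

\subsection{Proof of Theorem \ref{thm4}}\label{pf4}
\begin{proof}[Proof of \textup{(a)}]
We use the Gaussian case of~\cite[Theorem 1.2]{ks}. Let $a_1,\ldots,a_n$ be independent standard Gaussian vectors in $\rr^D$, with $n/D^2\to\alpha$. If $\alpha<1/4$, they lie on a centered ellipsoid with probability tending to $1$. If $\alpha>1/4$, there is $c_1>0$ such that with probability tending to $1$,
\begin{equation}\label{rob}
\sum_i(a_i^TPa_i-c)^2\ge\frac{c_1n}D(\tr P)^2\qquad\text{for all }P\succeq0\text{ and }c\in\rr .
\end{equation}
(The result is stated there for $\tr P=D$ and $c\ge0$. The general case follows by scaling, since a negative $c$ does worse than $c=0$.) Gaussian inputs are almost surely generic, so Lemma~\ref{dich} settles the case $\alpha<1/4$.

For $\alpha>1/4$, take $D=d+1$ and $a_i=(x_i,y_i)$. Call a configuration $(a_i)$ \emph{typical} if it satisfies \eqref{rob}, if $\max_i|a_i|^2\le2D$, and if for all unit vectors $\beta$ and $e$,
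\[
\frac n2\le\sum_i(\beta\cdot a_i)^2\le2n,\qquad
\Bigl|\sum_i\beta\cdot a_i\Bigr|+\Bigl|\sum_i(\beta\cdot a_i)(e\cdot a_i)^2\Bigr|\le CD^{3/2}.
\]
By~\cite[Theorem 2.1]{acs}, the cubic sum is uniformly $O(\sqrt{nD}+D^{3/2})$ with probability at least $1-e^{-D}$. The other bounds are standard. So for a suitable $C$, the configuration is typical with probability tending to $1$.

Fix $0<\gamma\le1/8$. Call the configuration \emph{fitted} if there are $P\succeq0$, $c\in\rr$ and a unit vector $\beta$ such that
\begin{equation}\label{fit}
\sum_i(a_i^TPa_i-c-\beta\cdot a_i)^2\le\gamma^2n .
\end{equation}
If $\me_2<\gamma^2$, the configuration is fitted. Indeed, $y_i-\phi(x_i)$ has a linear part in $a_i$ whose coefficient vector has norm at least $1$, and we can divide by this norm.

Suppose that the configuration is typical and fitted. Averaging the residuals in \eqref{fit} gives $|c|\le2\tr P+2$. Taking their inner product with $(\beta\cdot a_i)_i$ gives
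\[
n/2\le CD^{3/2}(\tr P+|c|)+\sqrt2\,\gamma n .
\]
Hence $\tr P\ge c_2\sqrt D$ for large $D$, where $c_2>0$ does not depend on $\gamma$. Decrease $\gamma$ so that $2\gamma^2<c_1c_2^2$.

Suppose that, along a subsequence, the configuration is typical and fitted with probability at least $\kappa>0$. Its law is invariant under changing the signs of the points. So there is a deterministic configuration $(a_i)$ such that $(s_ia_i)$ is typical and fitted for a fraction at least $\kappa$ of all $s\in\{-1,1\}^n$. For each such $s$, choose $P_s,c_s,\beta_s$ as in \eqref{fit}. Let $\bar P$, $\bar c$ and $m_i$ be the averages of $P_s$, $c_s$ and $s_i\beta_s$ over these $s$. By Jensen's inequality,
\[
\sum_i(a_i^T\bar Pa_i-\bar c-m_i\cdot a_i)^2\le\gamma^2n .
\]
The coordinates $s_i$ are orthonormal functions on the cube. Extending $\beta_s$ by zero and applying Bessel's inequality gives $\sum_i|m_i|^2\le1/\kappa$. Therefore
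\[
\sum_i(a_i^T\bar Pa_i-\bar c)^2\le2\gamma^2n+4D/\kappa .
\]
But \eqref{rob} does not depend on the signs, and $\tr\bar P\ge c_2\sqrt D$. So the left side is at least $c_1c_2^2n$, a contradiction for large $D$. Thus $\me_2\ge\gamma^2$ with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Adding inputs can only decrease $\iota$, so we may take $\alpha\ge2$ and $n=\lceil\alpha d\rceil$. Regard $X$ as a $d\times n$ matrix, and let $\Gamma_{ij}:=(x_i\cdot x_j)^2$. Below, $c$ and $C$ are positive constants depending only on $\alpha$. With probability tending to $1$, we have $\|X\|^2\le Cd$, $\max_i||x_i|^2-d|=o(d)$, and
\[
\sum_i|z_i|\ge c\sqrt n\,|z|\ \text{ for all }z\in\ker X,\qquad
\|d^{-2}\Gamma-I-d^{-1}\mathbf 1\mathbf 1^T\|=o(1).
\]
The first displayed bound is Kashin's theorem on random subspaces~\cite{kashin}. The second is~\cite[Theorem 2.1]{ek} for the kernel function $t\mapsto t^2$.

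Take a unit vector $z\in Z$, and let $s$ be its vector of signs. Since $z\perp\mathbf 1$,
\[
\|M(z)\|_F^2=z^T\Gamma z\le2d^2,\qquad\tr(M(z)M(s))=z^T\Gamma s\ge cd^{5/2}.
\]
As $\|M(s)\|\le\|X\|^2\le Cd$, the absolute values of the eigenvalues of $M(z)$ have sum at least $cd^{3/2}$. On the other hand, $\tr M(z)=\sum_iz_i(|x_i|^2-d)=o(d^{3/2})$. So the negative eigenvalues alone contribute at least $cd^{3/2}$, with a smaller $c$. By the Cauchy--Schwarz inequality, there are at least $c^2d/2$ of them. This bounds $\iota(X)$ from below, and \eqref{sep} then shows that $\mathcal K=\rr^n$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
Since $n\ge d+2$, we have $d\ge2$. The functions $x^TBx+\beta\cdot x$ on the sphere form a space of analytic functions of dimension $d(d+3)/2\ge n$. So they interpolate arbitrary values at $x_1,\ldots,x_n$, for all $X$ in an open set $\mathcal O$ of spherical configurations of full measure. These functions are the normal components of the affine vector fields $Bx+\beta$. It follows that $(T,X)\mapsto(Tx_1,\ldots,Tx_n)$ is a submersion into $\rr^{dn}$, where $T$ ranges over invertible affine maps and $X\in\mathcal O$. By Lemma~\ref{gen}, the preimage of the set of nongeneric configurations is therefore null.

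An invertible affine map with linear part $B$ leaves $Z$ unchanged and replaces $M(z)$ by $BM(z)B^T$ for $z\in Z$. So it preserves (G1), (G2) and (G3). By Fubini's theorem, almost every $X\in\mathcal O$ is generic. The sphere is an ellipsoid, and Lemma~\ref{dich} gives $\mathcal K=\rr^n$.
\end{proof}

\end{document}
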